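# The Asymptotic Loss of No-Regret Channel Selection and Power Control in Dense Networks with I.I.D. Rayleigh Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close no-regret learning can come to centralized resource allocation in the log-SINR game of Maghsudi and Stańczak. We consider $K$ users sharing $C\ge2$ channels, where $K/(C\ln^2C)\to\infty$ and the gains are i.i.d. Rayleigh and remain fixed during play. Let $L=\frac12+\dots+\frac1C$. For a common transmit power we prove that, with high probability, every coarse correlated equilibrium falls short of the optimal aggregate reward by $(1+o(1))CL/2$ nats. No choice of no-regret strategies can therefore do better in the long run, and none does worse. Each equilibrium differs from the optimal assignment in $(1+o(1))L\sqrt{KC/\pi}$ users, while the equilibria differ from one another in an expected number of users of smaller order. With a fixed finite set of priced power levels and a unique selfishly optimal level, we obtain the loss to the same additive precision. Finally, the approximate uniqueness cannot be made exact: for two channels, the probability of a unique and pure correlated equilibrium is at most $1-1/(2e)+o(1)$.

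**Index Terms:** Channel selection, correlated equilibrium, lower bound, no-regret learning, power control, random games.

## I. Introduction

### A. No-Regret Learning and Wireless Communication

A transmitter that observes only its own rewards can still make its average internal regret vanish. When all transmitters do so, their empirical joint play approaches the set of correlated equilibria. Maghsudi and Stańczak [1] apply this principle to joint channel selection and power control. The reward is the logarithm of the signal-to-interference-plus-noise ratio (SINR), less a price for power.

Reference [1] makes two assertions about the outcome. Its Proposition 1 states that, for time-invariant gains, the correlated equilibrium is unique and pure. Its simulations indicate that the learners attain the centralized reward. Better algorithms may learn faster, but they approach the same set. The limit on any improvement of the long-run performance is thus set by the best correlated equilibrium, and the guarantee by the worst one.

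### B. Efficiency of Distributed Channel Selection

Existence and multiplicity of Nash equilibria for two users and two channels are studied in [2]. Reference [3] treats many users with a common receiver, which yields a potential game. In [4], the price of anarchy of Nash equilibria is bounded for channel selection among access points. These works do not describe the correlated equilibria.

In [5], the efficiency of equilibria driven by a broadcast signal is estimated by the replica method, for a model whose payoffs depend only on the channel loads. The closest work is that of Bistritz and Leshem [6], who analyze pure Nash equilibria of random interference games with as many channels as users. They show that selfish rate maximization has many poor equilibria under strong interference, and they design a utility that removes them. They also point out that mean-field models apply when each channel carries many users. Replacing interference by its mean, however, discards the fluctuations that cause the channel-selection loss found here.

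Our argument sums the equilibrium inequalities against one fixed profile. This idea underlies the uniqueness theorems of Neyman [7] and Ui [8] and the smoothness method of Roughgarden [9], which is applied to large games in [10].

### C. Our Contribution

We analyze the time-invariant game of [1] with i.i.d. Rayleigh gains and $K\gg C\ln^2C$. The results go beyond the above works in the following respects.

- We find the additive loss with its leading constant. The same constant holds for the best and the worst equilibrium, so it gives both a converse and a guarantee for no-regret learning.
- We cover all correlated equilibria, without a potential function and without assuming that a pure equilibrium exists. The number of channels may grow.
- We count the users that are assigned differently from the optimum, and we separate the losses due to channel selection and to power selection.
- We prove an approximate form of [1, Prop. 1]. For two channels, we show that its exact form fails with probability at least $1/(2e)-o(1)$.

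### D. Paper Structure

Section II recalls the equilibrium notions, and Section III gives the model. Sections IV and V state the losses without and with power control. Section VI concerns uniqueness, and Section VII concludes. The proofs are in Section VIII.

## II. Regret and Equilibrium

Consider a finite game with utilities $u_k$ and action profiles $a$.

**Definition 1.** A distribution $\mu$ on profiles is a *correlated equilibrium* (CE) if
$$E_\mu\big[\mathbb 1_{\{a_k=i\}}(u_k(j,a_{-k})-u_k(a))\big]\le0\quad\text{for all }k,i,j.$$
It is a *coarse correlated equilibrium* (CCE) if $E_\mu[u_k(j,a_{-k})-u_k(a)]\le0$ for all $k,j$.

Every Nash equilibrium is a CE, and every CE is a CCE.

**Definition 2.** Let the players randomize independently given the past, with player $k$ choosing action $i$ at trial $t$ with probability $p_{i,t}$. Player $k$ has *no regret* if, almost surely,
$$\max_{i,j}\sum_{t\le n}p_{i,t}\big(u_k(j,a_{-k,t})-u_k(i,a_{-k,t})\big)=o(n).$$

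**Theorem 1 ([11, Ch. 7]).** *If all players have no regret, then the distance from the empirical distribution of play to the set of CE tends to zero almost surely.*

## III. Random Model of Dense Infrastructureless Networks

User $k$ selects a channel $x_k\in\{1,\dots,C\}$ and a power $l_k$. Let $h_{qkc}$ be the power gain from transmitter $q$ to receiver $k$ on channel $c$. In nats, the expected reward of [1] is
$$u_k(x,l)=\ln\frac{l_kh_{kkx_k}}{N_0+\sum_{q\ne k:\,x_q=x_k}l_qh_{qkx_k}}-\alpha l_k,\tag{1}$$
and the aggregate reward is $W(x,l)=\sum_ku_k(x,l)$. We assume the following.

- **(A1)** The gains are independent exponential variables of mean one, drawn once before play.
- **(A2)** $C\ge2$ and $K/(C\ln^2C)\to\infty$. The number $C$ may be constant.
- **(A3)** The constants $N_0,\alpha>0$ and a common finite set of positive power levels are fixed. The smallest level is $l_{\min}$, and a unique level $l^*$ maximizes $\ln l-\alpha l$.

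Multiplying all direct gains of a user by a constant only shifts its reward. The model therefore allows arbitrary mean direct gains and does not force the SINR to be small.

Suppose all users transmit at the same level $l$, and put $\nu=N_0/l$. Up to an additive constant, (1) becomes the *channel game*
$$u_k(x)=\ln h_{kkx_k}-\ln I_{kx_k}(S_{x_k}(x)),\qquad I_{kc}(S)=\nu+\sum_{q\in S\setminus\{k\}}h_{qkc},\tag{2}$$
where $S_c(x)=\{k:x_k=c\}$. Its aggregate reward is denoted by $W_\nu(x)$.

The action $(c,l^*)$ strictly dominates $(c,l)$ for $l\ne l^*$. Hence the CE of (1) are exactly the CE of (2) with $\nu=N_0/l^*$, played at power $l^*$.

Throughout, $d(x,y)$ is the number of users with $x_k\ne y_k$, and
$$\rho=K/C,\qquad L=\sum_{j=2}^C\frac1j,\qquad \Lambda=CL.$$
The symbols $o_P$, $O_P$ and "with high probability" (w.h.p.) refer to the draw of the gains. They are always uniform over profiles and equilibria.

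## IV. Loss of No-Regret Channel Selection

**Proposition 1.** *Assume (A1) and (A2), fix $\nu>0$, and let $x^*$ maximize $W_\nu$. There is an assignment $x^0$, depending only on the gains, such that, uniformly over all CCE $\mu$ of the channel game,*
$$E_\mu\big|W_\nu(x^*)-W_\nu(x)-\Lambda/2\big|=o_P(\Lambda),\tag{3}$$
$$E_\mu\,d(x,x^0)=o_P(L\sqrt{KC}),\qquad d(x^0,x^*)=(1+o_P(1))L\sqrt{KC/\pi}.\tag{4}$$

*Proof:* See Section VIII-D. ∎

For $C=2,3,4$, the total loss tends to $1/2$, $5/4$ and $13/6$ nats, respectively. The loss per user vanishes, but the loss of the network does not.

The constant has a simple explanation. The harm that a user causes by joining a channel fluctuates with variance about $1/\rho$. A planner uses this fluctuation, whereas the user ignores it. The logarithmic gap between a user's two best direct gains has density $L$ at zero, so the planner gains about $L/(2\rho)$ per user. The main work is to show that neither correlation among the users nor a large rearrangement by the planner changes this value.

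## V. Loss of No-Regret Joint Channel Selection and Power Control

**Proposition 2.** *Assume (A1)–(A3). Uniformly over all CE $\mu$ of the game (1),*
$$\max_{x,l}W(x,l)-E_\mu W=\alpha(l^*-l_{\min})K-N_0\Big(\frac1{l_{\min}}-\frac1{l^*}\Big)C+\frac\Lambda2+o_P(\Lambda).\tag{5}$$

*Proof:* See Section VIII-E. ∎

A price high enough to make $l^*=l_{\min}$ removes the first two terms. No fixed power price removes the third.

**Corollary 1.** *Assume (A1)–(A3) and fix $\varepsilon>0$. W.h.p. the network has the following property. Whenever all users have no regret with respect to (1), almost surely every limit point of*
$$\max W-\frac1n\sum_{t\le n}W(x_t,l_t)\qquad(n\to\infty)$$
*lies within $\varepsilon\Lambda$ of the sum of the three explicit terms in (5).*

*Proof:* By Theorem 1, every limit point of the empirical distributions is a CE. Apply Proposition 2. ∎

## VI. Failure of Exact Uniqueness

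The proof of [1, Prop. 1] applies the theorem of [8], which requires convex strategy sets, to a finite game. The statement is false in general: two users on two channels with equal gains have two pure equilibria. In view of (4), one might still expect it to hold for typical large networks. The next result excludes this.

**Proposition 3.** *Assume (A1), fix $\nu>0$ and $C=2$, and let $K\to\infty$. The expected number of pure Nash equilibria of the channel game tends to $e/2$. Moreover,*
$$\limsup_{K\to\infty}\Pr(\text{the CE is unique and is a pure profile})\le1-\frac1{2e}.$$

*Proof:* See Section VIII-F. ∎

Under (A3), the same statements hold for the game (1), by Section III.

## VII. Conclusion and Remarks

In dense networks with fixed i.i.d. Rayleigh gains, all no-regret strategies have the same long-run loss up to $o_P(C\ln C)$. Reducing it requires changing the rewards or giving up the no-regret property.

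The horizon tends to infinity before the network size does, and we make no claim about learning time. We also do not treat $K=O(C\ln^2C)$ or cross gains with unequal means. The probability bound of Proposition 3 is not claimed to be tight.

## VIII. Appendix

### A. Some Auxiliary Results

Put $s=\rho^{-1/2}$, $\beta=Ls$ and $\delta=\beta^{1/4}$. Since $\frac12\le L\le\ln C\le3L$, assumption (A2) says that $\beta\to0$. It follows that
$$s\le2\beta,\qquad \Lambda=\beta sK\ge1,\qquad \delta\rho/L\to\infty,\qquad s\ln K=o(\delta).$$

We use the Chernoff bounds and the following form of Bernstein's inequality [12]. Suppose $N$ independent centered variables satisfy $Ee^{|X|/2}=O(1)$. Then, for every $\omega>0$, their sum is $O(\sqrt{N\omega}+\omega)$ with probability at least $1-2e^{-\omega}$.

Let $b_k$ be the channel with the largest direct gain of user $k$, and define
$$g_{kc}=\ln(h_{kkb_k}/h_{kkc})\ge0,\qquad B_c=S_c(b),\qquad m_c=|B_c|.$$
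We call $g_{kc}$ a *gap*. For a constant $A_0$, the Chernoff bound shows that
$$\max_c|m_c-\rho|\le A_0\sqrt{\rho L}\tag{6}$$
eventually fails with probability at most $2Ce^{-A_0^2L/3}$. This tends to zero as $A_0\to\infty$, uniformly in $C$.

It therefore suffices to prove Propositions 1 and 2 **conditionally on any $b$ satisfying (6)**, and we do so. Constants may depend on $A_0$ and on the fixed parameters. Given $b$, the gap vectors of the users are independent of each other and of the cross gains.

**Lemma 1.** *Let $R(t)=(Lt)^2e^{6Lt}$. For $t\ge0$ and distinct $c,c'\ne b_k$,*
$$(C-1)\Pr(g_{kc}\le t)=Lt+O(R(t)),\qquad (C-1)\Pr(g_{kc}\le t)\le e^{2Lt}-1,$$
$$(C-1)(C-2)\Pr(g_{kc}\le t,\ g_{kc'}\le t)=O(R(t)).$$

*Proof:* Put $u=1-e^{-t}$. The largest direct gain has density $Ce^{-z}(1-e^{-z})^{C-1}$. Given its value $z$, the other gaps are independent, and each is at most $t$ with probability $e^{-z}(e^{uz}-1)/(1-e^{-z})$.

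Integrating over $z$, the two left-hand expressions equal $E[e^{uX_2}-1]$ and $2E[(e^{uX_3}-1)^2]$. Here $X_i$ is the $i$th largest of $C$ independent unit exponentials, so it is a sum of independent exponentials with rates $i,\dots,C$. Thus $EX_2=L$ and $Ee^{uX_2}=\prod_{j=2}^Cj/(j-u)\le e^{2Lu}$.

Exponential tilting changes the rates to $j-u\ge j/2$ for $X_2$, and to $j-2u\ge j/3$ for $X_3$. Hence $E[X_2^2e^{uX_2}]$ and $E[X_3^2e^{2uX_3}]$ are at most $18L^2e^{6Lu}$. Taylor's formula and $0\le t-u\le t^2/2$ finish the proof. ∎

The next lemma is a standard variance bound.

**Lemma 2.** *Let $f_1,\dots,f_K$ be square-integrable functions of independent variables, each variable entering at most two of the functions. Then $\operatorname{Var}\sum_kf_k\le2\sum_k\operatorname{Var}f_k$.*

*Proof:* Let $f_{k|q}$ be the conditional mean of $f_k$ given the variables it shares with $f_q$. Then
$$\operatorname{Cov}(f_k,f_q)=\operatorname{Cov}(f_{k|q},f_{q|k})\le\tfrac12(\operatorname{Var}f_{k|q}+\operatorname{Var}f_{q|k}).$$
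For fixed $k$ the shared sets are disjoint, so Bessel's inequality gives $\sum_{q\ne k}\operatorname{Var}f_{k|q}\le\operatorname{Var}f_k$. ∎

### B. A Family of Separable Problems

For sets $A,A'$ of users, define
$$Q_c(A,A')=\sum_{q\in A,\ k\in A',\ q\ne k}(h_{qkc}-1),\qquad \xi_{kc}=\frac{Q_c(B_c,\{k\})}\rho,\qquad \eta_{kc}=\frac{Q_c(\{k\},B_c)}\rho.$$
Thus $\xi$ is the fluctuation of the interference received, and $\eta$ that of the interference caused.

Put $\kappa=CL/(C-1)$, and define channel prices and target loads by
$$\theta_c=\frac{m_c-\rho}{(1+\kappa)\rho},\qquad r_c=\rho e^{\theta_c}.$$
Then $\sum_c\theta_c=0$, and $\theta_c=O(s)$ by (6). For real $\tau$, let
$$\zeta_{kc}(\tau)=\theta_c+\xi_{kc}+\tau\eta_{kc},\qquad v_{kc}(\tau)=\zeta_{kb_k}(\tau)-\zeta_{kc}(\tau),$$
$$F_\tau(x)=\sum_k\big(v_{kx_k}(\tau)-g_{kx_k}\big).$$
Let $x^\tau$ maximize $F_\tau$, and put $\Psi(\tau)=F_\tau(x^\tau)\ge0$ and $\Delta_\tau=\Psi(\tau)-F_\tau\ge0$. The value $\tau=0$ will describe the equilibria, and $\tau=1$ the optimum.

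To measure the distance of $x$ from $b$, let $z_{kc}=s+|\theta_c|+|\xi_{kc}|+|\eta_{kc}|$ and
$$G_c(x)=\sum_{k\in S_c(x)\triangle B_c}g_{kx_k},\qquad M_c(x)=\sum_{k\in S_c(x)\triangle B_c}z_{kc}.$$
Write $G(x)=\sum_kg_{kx_k}=\frac12\sum_cG_c(x)$, $M=\sum_cM_c$ and $n_c(x)=|S_c(x)|$.

**Lemma 3.** *Fix $\tau$ and $\varepsilon\in(0,1)$.*

*(a) $\Psi(\tau)-\Psi(0)=\tau^2\Lambda/2+o_P(\Lambda)$.*

*(b) $M\le G/2+O_P(\Lambda)$. If $\tau\in\{0,1\}$, then $G\le2\Delta_\tau+O_P(\Lambda)$.*

*(c) Some assignment $y^\tau$ satisfies $\Delta_\tau(y^\tau)+\sum_c(n_c(y^\tau)-r_c)^2/r_c=o_P(\Lambda)$.*

*(d) $d(x^0,x^1)=(1+o_P(1))\beta K/\sqrt\pi$. W.h.p., $s\,d(x,x^\tau)\le\Delta_\tau(x)/\varepsilon+3\varepsilon\Lambda$ for all $x$.*

*Proof:* We begin with three observations.

First, let $w_{kc}=(2+|\tau|)(z_{kb_k}+z_{kc})$, and call $c\ne b_k$ a *candidate* of $k$ if $g_{kc}\le w_{kc}$. Every fixed exponential moment of $w_{kc}/s$ is $O(1)$. Applying Lemma 1 conditionally on the cross gains, we get for $i=0,1,2$
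$$\sum_cE[w_{kc}^i;\ c\text{ a candidate}]=O(s^i\beta),\qquad E[w_{kc}^iR(w_{kc})]=O(s^i\beta^2),$$
$$\sum_{c\ne c'}E[w_{kc}^i;\ c,c'\text{ both candidates}]=O(s^i\beta^2).\tag{7}$$

Second, let $\Sigma_c,\Sigma'_c$ be independent sums of $m_c$ centered unit exponentials, and define for channels $a\ne c$
$$V_{ac}(\tau)=\theta_a-\theta_c+\big(\Sigma_a-\Sigma_c+\tau(\Sigma'_a-\Sigma'_c)\big)/\rho=-V_{ca}(\tau).$$
For $k\in B_a$, the process $v_{kc}(\cdot)$ has the same law as $V_{ac}(\cdot)$ with one term removed from each of $\Sigma_a$ and $\Sigma_a'$. They can therefore be coupled with root-mean-square error $O(s^2)$ at each fixed $\tau$.

Third, the cross gain $h_{qkc}$ enters only the quantities of users $q$ and $k$. Lemma 2 therefore applies to all sums over users below.

(a) Write $\Psi(\tau)=\sum_k\psi_k$, where $\psi_k=\max_c(v_{kc}-g_{kc})\ge0$. Apply the Bonferroni inequalities and Lemma 1 to $\Pr(\psi_k>t)$, and integrate over $t\ge0$. By (7), for $k\in B_a$,
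$$E\psi_k=\frac L{2(C-1)}\sum_{c\ne a}E(V_{ac}^+)^2+O(s\beta^2).$$
Since $m_a=(1+O(\beta))\rho$ and $(V_{ac}^+)^2+(V_{ca}^+)^2=V_{ac}^2$,
$$E\Psi(\tau)=\frac{\rho L}{2(C-1)}\sum_{a<c}\Big[(\theta_a-\theta_c)^2+(1+\tau^2)\frac{m_a+m_c}{\rho^2}\Big]+O(\beta\Lambda).$$
This is $O(\Lambda)$. Because $\sum_{a<c}(m_a+m_c)=(C-1)K$, the coefficient of $\tau^2$ is $\Lambda/2$. Finally, $\operatorname{Var}\Psi(\tau)\le2\sum_kE\psi_k^2=O(Ks^2\beta)=o(\Lambda^2)$.

(b) We have $2M(x)-G(x)\le\sum_k\sum_{c\ne b_k}(w_{kc}-g_{kc})^+$, whose mean is $O(\Lambda)$ by (7). For $\tau\in\{0,1\}$, also $\Delta_\tau\ge-F_\tau\ge G-M$.

(c) Put $p_{ac}=L\,EV_{ac}^+/(C-1)$. By the central limit theorem and $\theta_c=O(s)$, the ratio $EV_{ac}^+/s$ is bounded away from zero and infinity. Lemma 1 and (7) then give $\Pr(x_k^\tau=c)=(1+O(\beta))p_{ac}$ for $k\in B_a$.

Using independent coins, retain each move from $b_k=a$ to $x_k^\tau=c$ with probability
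$$(1-\delta)p_{ac}/\Pr(x_k^\tau=c)\in[1-2\delta,1].$$
Otherwise leave the user on $b_k$. Call the result $y^\tau$. Then $E\Delta_\tau(y^\tau)\le2\delta E\Psi(\tau)=o(\Lambda)$.

Since $V_{ac}^+-V_{ca}^+=V_{ac}$, we have $\sum_{a\ne c}(p_{ac}-p_{ca})=-\kappa\theta_c$. Together with (6), this gives
$$En_c(y^\tau)=m_c+(1-\delta)\sum_{a\ne c}(m_ap_{ac}-m_cp_{ca})=m_c-\kappa\rho\theta_c+O(\delta\sqrt{\rho L}).$$
Here $m_c-\kappa\rho\theta_c=\rho(1+\theta_c)=r_c+O(1)$. The expected number of users entering or leaving $c$ is $O(\beta\rho)$, so Lemma 2 gives $\operatorname{Var}n_c(y^\tau)=O(\beta\rho)$. Therefore
$$E\sum_c(n_c(y^\tau)-r_c)^2/r_c=O(\delta^2\Lambda+\beta C)=o(\Lambda),$$
and Markov's inequality applies.

(d) Suppose $k$ has at most one candidate. Then $x_k^0\ne x_k^1$ exactly when some $g_{kc}$, $c\neq b_k$, lies between $v_{kc}(0)^+$ and $v_{kc}(1)^+$. Pair the terms $(a,c)$ and $(c,a)$, using $|p^+-q^+|+|(-p)^+-(-q)^+|=|p-q|$. This gives
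$$Ed(x^0,x^1)=\frac{\rho L}{C-1}\sum_{a<c}\frac{E|\Sigma'_a-\Sigma'_c|}\rho+O(\beta^2K)=(1+o(1))\frac{\beta K}{\sqrt\pi},$$
because $E|\Sigma_a'-\Sigma_c'|\sim2\sqrt{\rho/\pi}$. The variance is at most twice the mean, and the mean tends to infinity. This proves the first claim.

Now suppose that the two largest values of $c\mapsto v_{kc}-g_{kc}$ differ by at most $\varepsilon s$. Then either $k$ has two candidates, or $|g_{kc}-v_{kc}|\le\varepsilon s$ for some $c\ne b_k$. This has probability at most $2\varepsilon\beta+O(\beta^2)$. By Lemma 2, w.h.p. there are at most $3\varepsilon\beta K$ such users. Every other user with $x_k\ne x_k^\tau$ contributes at least $\varepsilon s$ to $\Delta_\tau(x)$. ∎

### C. Uniform Approximation of the Game

Define the load penalty
$$\varphi_c(n)=n\ln(n/r_c)-n+r_c,\qquad D(x)=\sum_c\varphi_c(n_c(x)).$$
Note that $0\le\varphi_c(n)\le(n-r_c)^2/r_c$.

**Lemma 4.** *There is a random number $W_0$, not depending on $x$ or $\nu$, such that for each fixed $\nu>0$, uniformly in $x$ and $y$,*
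$$W_\nu(x)=W_0-C\nu+F_1(x)-D(x)+o_P(1)\big(\Lambda+G(x)\big),\tag{8}$$
$$\begin{aligned}\sum_k\big[u_k(y_k,x_{-k})-u_k(x)\big]\ge{}&F_0(y)-F_0(x)+\frac{D(x)}6-\sum_c\frac{(n_c(y)-r_c)^2}{r_c}\\&-o_P(1)\big(\Lambda+G(x)+G(y)\big).\end{aligned}\tag{9}$$
*Under (A3), uniformly in $x$ and $l$,*
$$W(x,l)\le W(x,l_{\min}\mathbf 1)+o_P(1)\big(\Lambda+G(x)+D(x)\big).\tag{10}$$

*Proof:* **Step 1: events of high probability.** Call user $k$ *marginal for $c$* if either $k\notin B_c$ and $g_{kc}\le\delta/L$, or $k\in B_c$ and $g_{kc'}\le\delta/L$ for some $c'\ne c$. By Lemma 1, the expected number of such users is at most $(4+o(1))\delta\rho$. The same lemma gives $Ee^{-4Lg_{kc}}\le1/(C-1)$ for $k\notin B_c$. By the Chernoff bound, w.h.p. every $c$ satisfies
$$\#\{k\text{ marginal for }c\}\le5\delta\rho,\qquad\sum_ke^{-4Lg_{kc}}\le3\rho.\tag{11}$$

Condition on direct gains satisfying (11). Fix a channel $c$, and omit its index where possible. For a set $A$ of users, let $\|A\|=\min(|A|,|A\triangle B|)$ and
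$$\omega(A)=\min\Big\{(|A|+1)\ln K,\ \ 4\delta\rho+\|A\|\ln\tfrac1\delta+4L\sum_{k\in A}g_{kc}\Big\}.$$
Since $g_{kc}=0$ on $B$,
$$\sum_Ae^{-\omega(A)}\le\frac eK+2e^{-4\delta\rho}\prod_k(1+\delta e^{-4Lg_{kc}})\le\frac eK+2e^{-\delta\rho}=o(1/C).\tag{12}$$

For a set $S$ of size $n\ge1$, put $n'=n-1+\nu$ and $Z_k=Q(S,\{k\})$. For $k\in S$,
$$\ln I_k(S)=\ln n'+\frac{Z_k-Y_k(S)}{n'},\qquad Y_k(S):=Z_k-n'\ln\Big(1+\frac{Z_k}{n'}\Big)\ge0.\tag{13}$$
The variables $Y_k(S)$, $k\in S$, are i.i.d., and they vanish if $n=1$. Replacing $n'$ by $j=n-1\ge1$ increases them. Integration against the Gamma density gives
$$Ee^{Y_k(S)/2}\le(2j/e)^{j/2}\,\Gamma(j/2)/\Gamma(j)=O(1),$$
by Stirling's formula. The central limit theorem and uniform integrability give $EY_k(S)\to\frac12$ as $n\to\infty$.

Apply Bernstein's inequality with $\omega=\omega(A)+\omega(A')$, and take a union bound using (12). W.h.p., for all channels and all $A,A'$,
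$$|Q(A,A')|=O\big(\sqrt{|A||A'|\omega}+\omega\big),\tag{14}$$
$$\Big|\sum_{k\in A'}\big(Y_k(A)-EY_k(A)\big)\Big|=O\big(\sqrt{|A'|\omega}+\omega\big)\quad\text{if }A'\subseteq A.\tag{15}$$
Also w.h.p., all cross gains are at most $4\ln K$. We work on these events, where the estimates below are uniform in $c,x,y$.

**Step 2: light and heavy channels.** Put $S=S_c(x)$, $T=S_c(y)$, $n=|S|$ and $t=|T|$. Put also $\bar G=G_c(x)+G_c(y)$ and $\bar M=M_c(x)+M_c(y)$. For (8) and (10) we take $y=b$. Define
$$U(S,T)=\sum_{k\in T}\ln\frac{I_k(S)}\rho,\qquad \xi(A)=\frac{Q(B,A)}\rho,\qquad\eta(A)=\frac{Q(A,B)}\rho.$$
Call the channel *light* if $L\bar G\le\delta^2\rho$, and *heavy* otherwise.

On a light channel, at most $\delta\rho$ members of $S\triangle B$ are not marginal, and likewise for $T\triangle B$. By (11), the set $X=(S\triangle B)\cup(T\triangle B)$ has size $O(\delta\rho)$. Hence $n,t\sim\rho$, and $\omega(A)=o(\rho)$ for $A=S$ and for all $A\subseteq X$. Since $s|X|\le\bar M$, (14) gives
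$$|Q(A,A')|/\rho=o(1+\bar M)\qquad(A,A'\subseteq X).\tag{16}$$

On a heavy channel, put $\omega^*=\delta^{-2}\ln(1/\delta)L\bar G\ge\rho$. Then
$$\sqrt\rho\le\sqrt{\omega^*}\le s\omega^*=\beta^{1/2}\ln(1/\delta)\,\bar G=o(\bar G).$$
For $A\subseteq S\cup T\cup B$, the inequality $1\le e^{-z}+z$ and (11) give $|A|\le3\rho+4L\bar G$. Thus $|A|$ and $\omega(A)$ are $O(\omega^*)$. For two such sets, (14) yields
$$\frac{|Q(A,A')|+|Q(A',A)|}{\max(|A|,\rho)}=O(s\omega^*)=o(\bar G).\tag{17}$$
For $n\ge1$, (13)–(15) give
$$|U(S,S)-n\ln(n/\rho)|=O\big(1+\sqrt{\omega(S)}+\omega(S)/n\big).$$
This is $O(s\omega^*)$ if $n\ge\sqrt\rho$. If $n<\sqrt\rho$, it is $O(\sqrt\rho)$, since $\omega(S)\le2n\ln K$ and $\ln K=o(\sqrt\rho)$. So on every heavy channel, including an empty one,
$$U(S,S)=n\ln(n/\rho)+o(\bar G).\tag{18}$$

**Step 3: proof of (8).** We claim that
$$U(S,S)=n\ln\frac n\rho+\nu-\frac32+\xi(S)+\eta(S)-\xi(B)+o\big(1+|\xi(B)|+\bar M+\bar G\big).\tag{19}$$
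On a heavy channel this follows from (17) and (18), since $\bar G\to\infty$.

On a light channel, sum (13) over $S$. We have $n\ln(n'/n)=\nu-1+o(1)$, and (15) gives $\sum_{k\in S}Y_k(S)/n'=\frac12+o(1)$. By bilinearity of $Q$ and (16),
$$Q(S,S)/\rho=\xi(S)+\eta(S)-\xi(B)+o(1+\bar M).$$
Because $\xi(B)=\eta(B)$, this quantity is $O(1+|\xi(B)|+\bar M)$. Replacing its denominator by $n'\sim\rho$ therefore stays within the error in (19). This proves the claim.

Now use the identities
$$W_\nu(x)=\sum_k\ln\frac{h_{kkb_k}}\rho-G(x)-\sum_cU_c(S_c,S_c),\qquad n\ln\frac n\rho=\varphi_c(n)+\theta_cn+n-r_c.$$
Sum (19) over $c$, and collect in $W_0$ the terms that depend on neither $x$ nor $\nu$. Since $E|Q_c(B_c,B_c)|/\rho=O(1)$ and $C\le2\Lambda$, Lemma 3(b) bounds the total error as in (8).

**Step 4: proof of (9).** Put $r=r_c$ and $\tilde n=\max(n,r/2)$. We claim that
$$U(S,S)-U(S,T)\ge n\ln\frac n\rho-t\ln\frac{\tilde n}\rho+\xi(S)-\xi(T)-o(1+\bar M+\bar G).\tag{20}$$
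On a heavy channel, $\ln z\le z-1$ gives $U(S,T)\le t\ln(\tilde n/\rho)+(t\nu+Q(S,T))/\tilde n$. Now use (17), (18) and $t=O(\omega^*)$.

On a light channel, $\tilde n=n$ and the terms with $k\in S\cap T$ cancel. Use (13) on $S\setminus T$, and $\ln I_k(S)\le\ln n'+(1+Z_k)/n'$ on $T\setminus S$. The left side of (20) is then at least
$$(n-t)\ln\frac{n'}\rho+\frac{Q(S,S\setminus T)-Q(S,T\setminus S)}{n'}-\frac{|T\setminus S|+\sum_{k\in S\setminus T}Y_k(S)}{n'}.$$
The last fraction is $o(1)$ by (15), and $(n-t)\ln(n'/n)=o(1)$. For $A\subseteq X$, (16) and $|\xi(A)|\le\bar M$ give $Q(S,A)/n'=\xi(A)+o(1+\bar M)$. This proves (20).

Next, for all $n,t\ge0$,
$$n\ln(n/r)-t\ln(\tilde n/r)\ge\varphi_c(n)/6-(t-r)^2/r.\tag{21}$$
If $n\ge r/2$, put $z=\ln(n/r)$. Then (21) follows from
$$(n-r)z\ge\max\{\varphi_c(n),\,rz^2/2\},\qquad |(r-t)z|\le rz^2/4+(t-r)^2/r.$$
If $n<r/2$, the left side of (21) is at least
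$$-r/e+t\ln2\ge r\big(\ln2-1/e-\tfrac14\ln^22\big)-(t-r)^2/r.$$
The bracket exceeds $1/6$ and $\varphi_c(n)\le r$, so (21) holds again.

The left side of (9) equals $G(x)-G(y)+\sum_c[U_c(S_c,S_c)-U_c(S_c,T_c)]$. Insert (20) and (21), using $\ln(r_c/\rho)=\theta_c$. Lemma 3(b) then gives (9).

**Step 5: proof of (10).** Take $\nu=N_0/l_{\min}$. Apply Jensen's inequality at receiver $k$ with the weights $\nu/I_k(S)$ and $h_{qkc}/I_k(S)$. It shows that channel $c$ contributes to $W(x,l)-W(x,l_{\min}\mathbf1)$ at most
$$\sum_{q\in S}\Big[(1-\sigma_q)\ln\frac{l_q}{l_{\min}}-\alpha(l_q-l_{\min})\Big],\qquad \sigma_q=\sum_{k\in S\setminus\{q\}}\frac{h_{qkc}}{I_k(S)}.$$
Fix $\varepsilon=\min(1/2,\alpha l_{\min}/3)$, so that $3\varepsilon\ln(l_q/l_{\min})\le\alpha(l_q-l_{\min})$. Decompose $q\mapsto\ln(l_q/l_{\min})$ over its finitely many upper level sets. It then suffices to prove, for all $P\subseteq S$,
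$$\sum_{q\in P}(1-\sigma_q)\le3\varepsilon|P|+o\big(1+\bar G+\varphi_c(n)\big).\tag{22}$$

If $n\le\delta\rho$, the left side is at most $\delta\rho$, while $\varphi_c(n)\sim\rho$. So let $n>\delta\rho$. By Step 2, we have $\omega(S)\le\omega_0$ and $\omega(P)\le\omega_0+|P|\ln(1/\delta)$, where:

- on a light channel, $\omega_0/n=o(1)$;
- on a heavy channel, $\omega_0=O(\omega^*)$, so $(\omega_0/n)\ln K=o(\bar G)$ because $s\ln K=o(\delta)$.

A receiver $k\in S$ with $I_k(S)>(1+\varepsilon)n'$ has $Y_k(S)\ge n'(\varepsilon-\ln(1+\varepsilon))$. By (15), there are $O(1+\omega_0/n)$ such receivers. Discarding them gives
$$\sum_{q\in P}\sigma_q\ge\frac{|P|(n-1)+Q(P,S)-O\big(|P|(1+\omega_0/n)\ln K\big)}{(1+\varepsilon)n'}.$$
The first term contributes at least $(1-\varepsilon-o(1))|P|$. By (14), the second contributes, in absolute value, at most
$$\varepsilon|P|+O\big((\omega(P)+\omega(S))/n\big)=\varepsilon|P|+o(1+|P|+\bar G).$$
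The third contributes $o(|P|+\bar G)$, since $|P|\le n$ and $\ln K=o(n)$. This proves (22), and summation over $c$ gives (10). ∎

### D. Proof of Proposition 1

Put $W^*_\nu=W_0-C\nu+\Psi(1)$. By (8) and Lemma 3(b),
$$W_\nu(x)=W_\nu^*-\Delta_1(x)-D(x)+o_P(1)\big(\Lambda+\Delta_1(x)\big).\tag{23}$$
Both $\Delta_1$ and $D$ are nonnegative, and both are $o_P(\Lambda)$ at the assignment $y^1$ of Lemma 3(c). Therefore
$$W_\nu(x^*)=W_\nu^*+o_P(\Lambda),\qquad\Delta_1(x^*)=o_P(\Lambda).\tag{24}$$

Let $\mu$ be any CCE, and take $y=y^0$ in (9). The $\mu$-expectation of the left side is nonpositive. Also $F_0(y^0)-F_0(x)=\Delta_0(x)-\Delta_0(y^0)$. Lemma 3(b) and (c) now give
$$E_\mu[\Delta_0+D]=o_P(\Lambda).\tag{25}$$

It remains to show that $\mu$ gains nothing from the fluctuations $\eta$, and loses nothing to them. Put $H=F_1-F_0$, so that $F_\tau=F_0+\tau H$. For fixed $\tau>0$, the inequalities $F_{\pm\tau}\le\Psi(\pm\tau)$ and Lemma 3(a) yield
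$$\tau|H(x)|\le\Delta_0(x)+\tau^2\Lambda/2+o_P(\Lambda).$$
Take $\mu$-expectations and use (25). As $\tau$ is arbitrary, $E_\mu|H|=o_P(\Lambda)$. Since $\Delta_1=\Psi(1)-\Psi(0)+\Delta_0-H$, we obtain
$$E_\mu|\Delta_1-\Lambda/2|=o_P(\Lambda).$$
Together with (23)–(25), this proves (3).

Finally, $\Lambda/s=\beta K=L\sqrt{KC}$. Apply Lemma 3(d) with (24) and (25), and let $\varepsilon$ decrease to zero. This gives $d(x^*,x^1)=o_P(\beta K)$ and $E_\mu d(x,x^0)=o_P(\beta K)$. The estimate for $d(x^0,x^1)$ in the same lemma proves (4). ∎

### E. Proof of Proposition 2

We have $W(x,l_{\min}\mathbf1)=W_{N_0/l_{\min}}(x)-\alpha l_{\min}K$. By Lemma 3(b), the terms $-\Delta_1-D$ in (23) absorb the error in (10), up to $o_P(\Lambda)$. With (24), this gives
$$\max_{x,l}W(x,l)=W_0+\Psi(1)-CN_0/l_{\min}-\alpha l_{\min}K+o_P(\Lambda).$$
Every CE uses the power $l^*$. Hence (3) and (24), with $\nu=N_0/l^*$, give
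$$E_\mu W=W_0+\Psi(1)-CN_0/l^*-\alpha l^*K-\Lambda/2+o_P(\Lambda).$$
Subtraction yields (5). ∎

### F. Proof of Proposition 3

Here we do not condition on $b$. Fix an assignment $x$ with loads $n_1,n_2$, and put $j=n_1-n_2$. Whether user $k$ plays a best response depends only on the gains into receiver $k$, so these events are independent.

Write $I_c=I_{kc}(S_c(x))$. Given the cross gains, channel 1 is the better one with probability $I_2/(I_1+I_2)$. Moreover, $I_1+I_2=2\nu+\Sigma$, where $\Sigma$ is a sum of $K-1$ independent unit exponentials. Put $\sigma=E[\Sigma/(2\nu+\Sigma)]$, so that $\sigma\le1$ and $\sigma\to1$. Symmetry among the $K-1$ summands gives
$$2^K\Pr(x\text{ is a Nash equilibrium})=\Big(1+\sigma\frac{1-j}{K-1}\Big)^{n_1}\Big(1+\sigma\frac{1+j}{K-1}\Big)^{n_2}.$$
This is at most $\exp(\sigma(K-j^2)/(K-1))\le e^2$, and it tends to $e^{1-3z^2/2}$ when $j/\sqrt K\to z$.

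For uniformly random $x$, the ratio $j/\sqrt K$ converges in law to a standard normal variable $Z$. The expected number of pure equilibria therefore tends to $Ee^{1-3Z^2/2}=e/2$. The bound $e^2$ also lets us restrict the rest of the proof to $j=O(\sqrt K)$, with arbitrarily small error.

Almost surely, every pure equilibrium $x$ is strict. Let $x'$ arise from $x$ by exchanging the channels of $k\in S_1(x)$ and $q\in S_2(x)$. Call this exchange *stable* if both users strictly prefer their new channels at $x'$.

If a stable exchange exists, then playing $x'$ with a small probability and $x$ otherwise is a second CE. Indeed, $k$ and $q$ play best responses at both profiles. Every other user receives the same recommendation at both, and strictly prefers it at $x$. It therefore suffices to prove
$$\Pr(\text{no stable exchange}\mid x\text{ is a Nash equilibrium})\le1-(1-e^{-1})^2+o(1),\tag{26}$$
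because $\frac e2\big[1-(1-e^{-1})^2\big]=1-\frac1{2e}$.

Let $\gamma_k$ be the reward that user $k$ would lose by changing its channel at $x$. It is the sum of a standard logistic variable and the independent variable $\ln(I_{\rm other}/I_{\rm own})$, which tends to zero in probability. The logistic density $f$ is continuous and bounded, with $f(0)=\frac14$.

Given that $x$ is an equilibrium, the receivers remain independent, each conditioned on $\gamma_k>0$. The conditional density of $\gamma_k$ at $z/\rho$ tends to $\frac12$, uniformly for bounded $z>0$. Since $n_1,n_2\sim\rho$, the points $\rho\gamma_k$ on the two channels converge to independent Poisson processes of rate $\frac12$ on $(0,\infty)$.

Fix $z_0$, and condition further on the set of users with $\rho\gamma_k\le z_0$ and on their values $\gamma_k$. Relative to their original law, the cross gains into such a receiver have density proportional to $f(\gamma_k-\ln(I_{\rm other}/I_{\rm own}))$. After normalization, this density tends to one in mean. So the cross gains among these users are asymptotically independent unit exponentials.

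After an exchange with $q$, user $k\in S_1(x)$ prefers its new channel exactly when
$$\gamma_k<\ln\Big(1+\frac{h_{qk1}}{I_1}\Big)-\ln\Big(1-\frac{h_{qk2}}{I_2}\Big)=\frac{h_{qk1}+h_{qk2}+o_P(1)}\rho.$$
For $\rho\gamma_k=z$, the limiting probability is $p(z)=(1+z)e^{-z}$. The same holds on channel 2, and the limiting events are independent over ordered pairs of users. Hence the upper limit of the left side of (26) is at most
$$E\prod_{z,z'\le z_0}\big(1-p(z)p(z')\big),$$
where $z$ and $z'$ range over the two Poisson processes.

Mark each point $z$ independently with probability $p(z)$. Harris's inequality [12] states that decreasing events of independent variables are positively correlated. Given the points, the product is therefore at most the probability that no pair $(z,z')$ has both members marked. The numbers of marked points on the two channels are independent Poisson variables with mean $\frac12\int_0^{z_0}p(z)\,dz$. This mean tends to one as $z_0\to\infty$, which proves (26). ∎
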